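# Minimax Rates for Testing Static Factor Loadings: Where the Blessing of Dimensionality Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax separation rate for testing whether the loading space of a locally stationary factor model is constant in time. The model has a fixed number of strong, serially correlated factors and loadings of Hölder smoothness $s\ge1$. One-dimensional projections of the factors and the noise have twelve moments and physical dependence of order $k^{-\beta}$, $\beta\ge2$. For $n$ observations in any dimension $p$ exceeding the number of factors, the rate under white noise is
$$(n\sqrt p)^{-2s/(4s+1)}+n^{-s\beta/(2s+\beta)}.$$
Additional series therefore stop helping at a polynomial dimension. Serially correlated noise adds a term $p^{-1}$. A floor depending on $\beta$ persists for martingale difference noise, even when that noise is independent of the factors, and we find its exact exponent in both cases. All four rates are attained by a sum of principal minors of a cross Gram matrix, tuned with the parameters of the class. The statistic uses no estimate of the loadings or the factors.

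## 1 Introduction

When a large panel is observed over a long period, the directions in which its series move together may drift. Wu and Zhou [17] study this possibility in the model
$$x_i=A(i/n)z_i+e_i,\qquad 1\le i\le n,\tag{1.1}$$
where $x_i\in\mathbb R^p$, the $p\times d$ loading matrix $A(t)$ is smooth, and the factors $z_i$ and the noise $e_i$ are locally stationary. They extend the autocovariance method of [9] and test whether the span of $A(t)$ is constant. Their theory covers white noise with fixed or growing $p$, and correlated noise with growing $p$.

The guaranteed power of their test improves with the dimension. For their example $A(t)=A+\rho_na(t)D$ with $A^\top D=0$, Theorem 7.3 of [17] gives consistency when the relative deviation is much larger than $p^{-1/2}$ times a logarithmic factor. For fixed $p$ the deviation must exceed a constant, and the size theory allows $p=O(n^a)$ with $a<1$. We ask how much smaller a deviation can be detected, and whether increasing $p$ always helps.

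Related work mainly studies power against local alternatives of a given shape. Under martingale difference errors, the kernel test of [13] detects deviations of order $n^{-1/2}p^{-1/4}h^{-1/4}$ at bandwidth $h$. Faster rates for particular alternatives are obtained in [5, 12]. Tests that distinguish a change of span from a change in the factors are given in [4, 8] for two samples or a break. To our knowledge, no minimax theory is available for smooth changes of the span. The closest lower bound we know is in [10], where unknown temporal correlation adds a term proportional to the dimension to the squared detection boundary for a change in mean.

Our contributions, under the conditions of Section 4, are the following.

**(a)** We find the minimax rate for every $p>d$, with no logarithmic gap. It is $(n\sqrt p)^{-2s/(4s+1)}$ plus the term below.

| Noise | Additional term |
|---|---|
| serially correlated | $n^{-s\beta/(2s+\beta)}+p^{-1}$ |
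| white | $n^{-s\beta/(2s+\beta)}$ |
| martingale difference | $n^{-s(2\beta+1)/(4s+2\beta)}$ |
| martingale difference, independent of the factors | $n^{-2s(\beta+1)/(4s+2\beta+1)}$ |

The common first term is what one would guess by equating the rate of [13] with $h^s$. The table shows when that guess fails.

**(b)** We construct stationary martingale difference noise that conceals moving loadings in arbitrarily high dimension. Its conditional covariance across time is a random band matrix, and the loading movement is absorbed by a small shift in the law of that matrix.

**(c)** We attain these rates without estimating the static span. This matters because the rates can be much smaller than $n^{-1/2}$, the usual error in estimating that span.

Several ingredients are borrowed. The first term of the lower bound uses Ingster's prior [6]. Hiding a random regression function in the noise variance is a device from variance estimation [14], and perturbations of a band of lag coefficients appear in lower bounds under weak dependence [7]. Removing diagonal and near-diagonal inner products goes back to [1, 3, 15]. Sums of principal minors of Gram matrices are used to test dimensionality in [11].

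Section 2 fixes notation and Section 3 defines the test. Sections 4 and 5 state the assumptions and results. Sections 6 and 7 give the proofs, with auxiliary lemmas in the Appendix.

## 2 Notation

We write $|\cdot|$ for the Euclidean, Frobenius or Hilbert–Schmidt norm, and $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the operator and nuclear norms. For a random element, $\|a\|_m=(\mathbb E|a|^m)^{1/m}$. For a random vector in $\mathbb R^p$ put
$$[a]_m=\sqrt p\,\sup_{|c|=1}\|c^\top a\|_m .$$
Minkowski's inequality gives $\|a\|_m\le[a]_m$ for $m\ge2$.

The norm $\|U\|_{C^s}$ is the largest of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constant, of exponent $s+1-\lceil s\rceil$, of the last of these derivatives. All are measured in $|\cdot|$. Projections are orthogonal, and $\Pi^\perp=I-\Pi$.

For a square matrix or finite-rank operator, $\mathsf S(\cdot)$ is the elementary symmetric polynomial of degree $d+1$ in its eigenvalues. For a matrix this is the sum of its principal minors of order $d+1$. For two families of $J$ vectors, $a\star a'$ is the matrix $(\langle a_h,a'_k\rangle/J)_{h,k\le J}$. Its nuclear norm is at most the product of the root mean squares of $|a_h|$ and $|a'_h|$.

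Constants in $\lesssim$, $\asymp$ and $O_p$ depend only on the fixed parameters $d,s,\beta,q,M$ of Section 4. In particular they do not depend on $p$.

## 3 A Test for Static Factor Loadings

As in [17, 18], let
$$z_i=Q(i/n,\mathcal F_i),\qquad e_i=H(i/n,\mathcal F_i),\qquad \mathcal F_i=(\dots,\epsilon_{i-1},\epsilon_i),$$
with i.i.d. innovations $\epsilon_i$. Write $G=AQ+H$ and $U(t)=A(t)/\sqrt p$. We measure the departure from a static span by
$$\rho(A)^2=\min_{\operatorname{rank}\Pi=d}\int_0^1|\Pi^\perp U(t)|^2dt=\sum_{j>d}\lambda_j\Big(\int_0^1UU^\top dt\Big),\tag{3.1}$$
where eigenvalues are in decreasing order. The null hypothesis is $\rho(A)=0$.

Choose an integer $L$ and let $J=\lfloor n/(5L)\rfloor$. Divide the first $5LJ$ times into segments of length $5L$. In segment $h$ put
$$\tau_h=(5h-4)L,\qquad B_h=(\tau_h+L,\tau_h+2L],\qquad B'_h=(\tau_h+3L,\tau_h+4L].$$
Define
$$y_h=\frac1{Lp^{3/2}}\sum_{i\in B_h}x_i\langle x_{i-1},x_{\tau_h}\rangle,$$
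and define $y'_h$ in the same way from the block $B'_h$. The test rejects for large values of
$$T=\mathsf S(y\star y').\tag{3.2}$$

Each $y_h$ is a local lag-one autocovariance matrix applied to an earlier observation, so it lies close to the local loading space. Under the null, the signal part of $y\star y'$ has rank at most $d$, and $\mathsf S$ vanishes on such matrices. Newton's identities compute $T$ from the traces of the first $d+1$ powers of $y\star y'$.

## 4 Technical Assumptions

Fix $d\ge1$, $s\ge1$, $\beta\ge2$, $q\ge12$ and $M\ge1$, and let $p\ge d+1$.

**(C1)** $\|U\|_{C^s}\le M$, and the smallest singular value of $U(t)$ is at least $1/M$ for all $t$.

**(C2)** Each filter $R\in\{Q,H\}$ is centered. For all unit vectors $c$, all $t,t'$ and all $k\ge0$,
$$\|c^\top R(t,\mathcal F_0)\|_q\le M,\qquad \|c^\top\{R(t,\mathcal F_0)-R(t',\mathcal F_0)\}\|_2\le M|t-t'|,$$
$$\|c^\top\{R(t,\mathcal F_k)-R(t,\mathcal F_k^{(0)})\}\|_q\le M(k+1)^{-\beta}.$$
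Here $\mathcal F_k^{(0)}$ is $\mathcal F_k$ with $\epsilon_0$ replaced by an independent copy [16].

**(C3)** The $d\times p$ matrix $\Gamma(t)=p^{-1/2}\mathbb E[Q(t,\mathcal F_1)G(t,\mathcal F_0)^\top]$ has $d$th singular value at least $1/M$ for all $t$.

We consider four successively stronger conditions on the noise, each required for all $t$.

**(N1)** $\mathbb E[H(t,\mathcal F_k)Q(t,\mathcal F_0)^\top]=0$ for $k\ge1$.

**(N2)** (N1) holds, and $\mathbb E[H(t,\mathcal F_k)H(t,\mathcal F_0)^\top]=0$ for $k\ge1$.

**(N3)** $\mathbb E[H(t,\mathcal F_1)\mid\mathcal F_0]=0$.

**(N4)** (N3) holds, and $\epsilon_i$ consists of two independent parts, one driving $Q$ and the other driving $H$.

Let $\mathcal P_\nu$ be the class of models satisfying (C1)–(C3) and (N$\nu$).

Conditions (N1) and (N2) correspond to the two regimes (S1′) and (S1) of [17], together with their (S3). Condition (C2) is a quantitative version of their projection conditions (M4) and (M8), with a Lipschitz condition added. Condition (C3) plays the role of (S2) and (S4). Our classes are not identical to theirs. We require more moments, and we put smoothness on $A$ in Frobenius norm instead of on the entries of the autocovariance matrix. See also Remark 6.1.

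## 5 Theoretical Results

Define
$$\gamma_1=\gamma_2=\frac{s\beta}{2s+\beta},\qquad \gamma_3=\frac{s(2\beta+1)}{4s+2\beta},\qquad \gamma_4=\frac{2s(\beta+1)}{4s+2\beta+1},$$
so that $1/2\le\gamma_2<\gamma_3<\gamma_4<s$. For the class $\mathcal P_\nu$ put
$$r=(n\sqrt p)^{-2s/(4s+1)}+n^{-\gamma_\nu},\qquad \rho_*=r+p^{-1}\mathbf 1\{\nu=1\}.\tag{5.1}$$
The risk of a test $\varphi$ at separation $\delta$ is
$$\mathcal R_\nu(\varphi,\delta)=\sup_{\mathcal P_\nu:\ \rho(A)=0}\mathbb P(\varphi=1)+\sup_{\mathcal P_\nu:\ \rho(A)\ge\delta}\mathbb P(\varphi=0),$$
where an empty supremum is zero.

### 5.1 Lower bounds

**Theorem 5.1.** Let $M\ge M_0(d,s,\beta,q)$, $\nu\in\{1,2,3,4\}$ and $\alpha\in(0,1)$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all $p\ge d+1$,
$$\inf_\varphi\mathcal R_\nu(\varphi,c\rho_*)\ge1-\alpha .$$

The term $p^{-1}$ comes from an exact failure of identification.

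**Proposition 5.1.** Let $M\ge M_0$. For all $n$ and $p\ge d+1$, the class $\mathcal P_1$ contains two Gaussian models with the same law of $(x_1,\dots,x_n)$, one with $\rho(A)=0$ and one with $\rho(A)\gtrsim1/p$. In both, the noise is 1-dependent and independent of the factors.

Consequently no estimator of the span has error $o(1/p)$ uniformly over $\mathcal P_1$. This matches the term $p^{-1}$ in the estimation bound of [17, Theorem 6.2(i)] for correlated noise and $\eta_n\asymp1$.

### 5.2 Size and power

**Theorem 5.2.** Let $\nu\in\{1,2,3,4\}$ and $\alpha\in(0,1)$, and compute $T$ with $L=\lceil nr^{1/s}\rceil$. There are $K$, $C$ and $n_0$ such that, for all $n\ge n_0$ and all $p\ge d+1$,
$$\mathcal R_\nu\big(\mathbf 1\{T>K\rho_*^2\},\,C\rho_*\big)\le\alpha .$$

**Remark 5.1.** The exponents have a common origin. Put
$$\kappa_1=\kappa_2=1,\qquad\kappa_3=n^{-1/2},\qquad\kappa_4=(nL)^{-1/2}.$$
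Direct substitution gives
$$(L/n)^{2s}=L^{-\beta}\kappa_\nu=n^{-2\gamma_\nu}\qquad\text{at }L=n^{1-\gamma_\nu/s}.\tag{5.2}$$
At lags of order $L$, the noise can have conditional covariances of size $L^{-\beta}$. Under (N2) these can follow the pattern produced by moving loadings. Under (N3) they average out over $n$ dates, and under (N4) over $nL$ pairs of dates.

**Remark 5.2.** For $\nu\ge2$ the rate stops improving at $p\asymp n^{\gamma_\nu(4s+1)/s-2}$. For $\beta=2$, the floors and critical dimensions are as follows.

| | (N2) | (N3) | (N4) |
|---|---|---|---|
| $s=1$ | $n^{-1/2}$ at $p=n^{1/2}$ | $n^{-5/8}$ at $p=n^{9/8}$ | $n^{-2/3}$ at $p=n^{4/3}$ |
| $s=3$ | $n^{-3/4}$ at $p=n^{5/4}$ | $n^{-15/16}$ at $p=n^{33/16}$ | $n^{-18/17}$ at $p=n^{44/17}$ |

Under (N2) with fixed $p$ the rate is $n^{-2s/(4s+1)}$, whereas the guarantee in [17] requires a deviation of constant size.

**Remark 5.3.** Theorem 5.2 concerns rates. The test uses $d,s,\beta,\nu$, and $K$ depends on the constants of the class. We do not treat adaptation or data-driven critical values.

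## 6 Proofs of Proposition 5.1 and Theorem 5.1

All conditions are invariant under rotations of $\mathbb R^p$. We work in an orthonormal basis $u_1,\dots,u_p$ and set $p'=p-d\asymp p$. The loadings will be
$$A_f(t)=\big(\sqrt p\,u_1+f(t),\ \sqrt p\,u_2,\dots,\sqrt p\,u_d\big),\qquad f(t)\in\operatorname{span}(u_{d+1},\dots,u_p).$$
Write $F=f/\sqrt p$ and $\bar F=\int F$. If $\|F\|_{C^s}\le1/4$, then (C1) holds and
$$\rho(A_f)^2\ge\tfrac34\int_0^1|F-\bar F|^2dt.\tag{6.1}$$

To prove (6.1), let $\Pi$ attain the minimum in (3.1). Then $\rho\le1/4$ and
$$\rho^2=\Big|\Pi^\perp\!\int U\Big|^2+\int|\Pi^\perp(F-\bar F)|^2.$$
Let $\Pi_0$ project onto the span of $\int U$. The singular values of $\int U$ are at least one, so $\|\Pi-\Pi_0\|_{op}\le|\Pi^\perp\Pi_0|\le1/4$. Also $|\Pi_0(F-\bar F)|\le|\bar F||F-\bar F|$. Hence $|\Pi(F-\bar F)|\le|F-\bar F|/2$, which gives (6.1).

Fix a smooth function $\psi$ supported in $(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$. Below, $c>0$ is a small constant.

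**Proof of Proposition 5.1.** Let $z_{i,1},\dots,z_{i,d},\zeta_i$ be independent copies of the series $(\sigma_i+\sigma_{i-1})/2$, with $\sigma_i$ i.i.d. standard normal. Let $\omega_i$ be independent $N(0,I_p)$ vectors. The model
$$x_i=A_0z_i+\{\psi(i/n)u_{d+1}\zeta_i+\omega_i\}$$
has static loadings. Take $\sin\theta=c/\sqrt p$ and set
$$z_i^*=z_{i,1}\cos\theta+\zeta_i\sin\theta,\qquad \zeta_i^*=-z_{i,1}\sin\theta+\zeta_i\cos\theta .$$
These are again independent copies of the same series. The same $x_i$ then follow (1.1) with first factor $z_i^*\cos\theta$, loadings $A_f$ with $f=\psi\tan\theta\,u_{d+1}$, and noise
$$\{-cu_1+\psi(i/n)\cos\theta\,u_{d+1}\}\zeta_i^*+\omega_i.$$
Both models lie in $\mathcal P_1$, and (6.1) gives $\rho(A_f)\gtrsim c/p$. $\square$

In the rest of this section the factors are independent copies of $(\sigma_i+\sigma_{i-1})/2$ with Rademacher $\sigma_i$. We write $z_i$ for the first factor. Its autocovariance is $1/4$ at lag one and zero at larger lags.

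The first $d$ noise coordinates are i.i.d. standard normal and independent of everything else. The remaining coordinates will have conditional mean zero given the factors. Thus (N1) holds, and so does (C3), with $\Gamma=U^\top/4$.

The next lemma turns a prescribed conditional covariance into an admissible causal filter.

**Lemma 6.1.** Let $b=L^{-\beta}$, with $L$ so large that $b(L+1)\le1/100$. Let $(g_i)$ be i.i.d. and independent of the factors. Let $(\Theta_{ik})_{i,k\in\mathbb Z}$ be symmetric with $|\Theta_{ik}|\le b\mathbf 1\{|i-k|\le L\}$. Suppose that, for $k\le i$, $\Theta_{ik}$ is a fixed function of $(i-k,g_i,z_i,z_k)$.

Then there is a stationary $p'$-dimensional noise satisfying (C2), with a constant depending only on $\beta$ and $q$, whose coordinate series are i.i.d. $N(0,I+\Theta)$ given the factors and $g$. If integrating out $g_i$ annihilates $\Theta_{ik}$ for every $k<i$, it satisfies (N3). If in addition $\Theta$ does not involve $z$, it satisfies (N4).

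*Proof. Construction.* Let $\mathcal L$ keep the entries below the diagonal, halve the diagonal and delete the rest. Consider the map
$$\Lambda\mapsto\mathcal L(\Theta-\Lambda\Lambda^\top)$$
on lower triangular matrices of bandwidth $L$ with entries bounded by $2b$. It preserves this set because $4b^2(L+1)\le b$. It is a contraction in the entrywise supremum norm, with constant $4b(L+1)$. Its fixed point satisfies $(I+\Lambda)(I+\Lambda)^\top=I+\Theta$.

Iterating from zero shows that row $i$ of $\Lambda$ is a time-invariant measurable function of $(g_k,z_k)_{k\le i}$. With independent $N(0,I_{p'})$ vectors $\omega_i$, define
$$e_i=\omega_i+\sum_{k\le i}\Lambda_{ik}\omega_k .$$
This has the required conditional law and bounded projection moments. The innovation at time $i$ consists of the factor innovations, $g_i$ and $\omega_i$.

*Dependence.* Resample the innovation at time zero, call the new matrices $\Theta'$ and $\Lambda'$, and put $\Delta_i=\sum_k|\Lambda_{ik}-\Lambda'_{ik}|$. Then $\Delta_i=0$ for $i<0$, and $\Delta_0,\Delta_1\le1/25$. For $i\ge2$ and $k\le i$, the entry $\Theta_{ik}$ can change only if $k\in\{0,1\}$. The fixed point equation gives
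$$|\Lambda_{ik}-\Lambda'_{ik}|\le|\Theta_{ik}-\Theta'_{ik}|+2b(\Delta_i+\Delta_k).$$
Sum over $i-L\le k\le i$ and absorb the term $2b(L+2)\Delta_i$ on the left. For $i\ge2$ this yields
$$\Delta_i\le8b\mathbf 1\{i\le L+1\}+4b\sum_{k=i-L}^{i-1}\Delta_k\le9b\mathbf 1\{i\le L+1\}+\frac1{25}\max_{2\vee(i-L)\le k<i}\Delta_k .$$
By induction, $\Delta_i\le40b\,2^{-i/L}$. The change in any unit projection of $e_i$ is conditionally Gaussian, with standard deviation
$$\lesssim\Delta_i+b\mathbf 1\{i\le L\}\lesssim L^{-\beta}2^{-i/L}\lesssim i^{-\beta}.$$
This proves (C2).

*Martingale property.* The equations $\Lambda_{ik}+\sum_{l\le k}\Lambda_{il}\Lambda_{kl}=\Theta_{ik}$, for $i-L\le k<i$, form an invertible triangular system for the off-diagonal part of row $i$. Its coefficients are $\mathcal F_{i-1}$-measurable. Its right side has conditional mean zero given $\mathcal F_{i-1}$, and hence so does its solution. Since $\omega_i$ is independent of $\Lambda_{ii}$ and of the past, (N3) follows. If $\Theta$ does not involve $z$, the noise is driven by $(g,\omega)$ alone. $\square$

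**Proof of Theorem 5.1.** It suffices to treat the largest term of $\rho_*$. Proposition 5.1 handles $p^{-1}$.

For the other terms we give a null model and a prior on alternatives. The risk of any test is at least one minus the total variation distance between the null law and the mixture. We may reveal the factors, so it suffices to compare the joint laws of the factors and the last $p'$ coordinate series. In each case the distance will be $O(c^2)+o(1)$.

*Step 1: the first term of $r$ is largest.* Then $J=\lceil(n\sqrt p)^{2/(4s+1)}\rceil\le n$. Use i.i.d. standard normal noise, which satisfies (N4), and let
$$f(t)=cJ^{-s}\sum_{h=0}^{J-1}\theta_h\psi(Jt-h),$$
with $\theta_h$ independent and uniform on $\{\pm1\}^{p'}$. Then $\|F\|_{C^s}\lesssim c$ and $\rho(A_f)\gtrsim cJ^{-s}$. Given the factors, the chi-square divergence from the model with $f=0$ satisfies
$$1+\chi^2=\prod_h\cosh^{p'}\Big(c^2J^{-2s}\sum_iz_i^2\psi^2(Ji/n-h)\Big)\le\exp\big(Cc^4pn^2J^{-4s-1}\big)\le e^{Cc^4}.$$

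*Step 2: a prior for the floor.* Suppose $n^{-\gamma_\nu}$ is largest. Then $p\ge n^{\gamma_\nu(4s+1)/s-2}\ge\sqrt n$. Put
$$L=\lceil n^{1-\gamma_\nu/s}\rceil,\qquad b=L^{-\beta},\qquad\varrho=c(L/n)^s .$$
By (5.2), $\varrho^2\asymp c^2b\kappa_\nu$. Let $W$ be a two-sided $p'$-dimensional Brownian motion, independent of the innovations, and set
$$Z(u)=\int\psi(u-v)\,dW(v),\qquad f(t)=\varrho Z(nt/L).$$
The coordinates of $f$ are independent. Each has covariance $\varrho^2R_{i-k}$ between times $i/n$ and $k/n$, where $|R_k|\le1$ and $R_k=0$ for $|k|\ge L$.

For $m\le\lceil s\rceil$, the supremum of $|Z^{(m)}|$ over a unit interval has mean $O(\sqrt p)$, by Sobolev's inequality. By Gaussian concentration it exceeds $C\sqrt p$ with probability at most $e^{-p}$. A union bound over at most $n$ intervals gives $\|F\|_{C^s}\lesssim c$ with probability tending to one.

Moreover, $\int_0^1|Z(nt/L)|^2dt/p'$ has mean one and variance at most $2/p'$, while $\mathbb E|\int_0^1Z(nt/L)dt|^2\le2p'L/n$. By (6.1), $\rho(A_f)\gtrsim cn^{-\gamma_\nu}$ with probability tending to one. Conditioning the prior on these two events changes the mixture by $o(1)$, so we may use the unconditioned prior.

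For conditionally Gaussian noise, integrating out $f$ adds the matrix
$$(\varrho^2z_iz_kR_{i-k})_{i,k\le n}\tag{6.2}$$
to the conditional covariance of every coordinate series. It remains to hide (6.2).

*Step 3: $\nu=3$.* Let $g_i$ have density $\cos^2(\pi x/2)$ on $[-1,1]$. Its square root is Lipschitz on $\mathbb R$, so a shift by $\mu$ has squared Hellinger distance $O(\mu^2)$. Shifting independent copies by $\mu_1,\mu_2,\dots$ therefore costs $O((\sum\mu_j^2)^{1/2})$ in total variation.

Under both hypotheses use the noise of Lemma 6.1 with
$$\Theta_{ik}=b\,g_iz_iz_kR_{i-k},\qquad k\le i .$$
Adding (6.2) is exactly the same as replacing $g_i$ by $g_i+\varrho^2/b$ for $1\le i\le n$. The null law and the mixture are thus images of the unshifted and shifted laws of $g$ under one Markov kernel. Their distance is $\lesssim\sqrt n\,\varrho^2/b\lesssim c^2$, whatever the value of $p$.

*Step 4: $\nu=4$.* Let $g_i=(g_{i,0},\dots,g_{i,L})$ have independent entries with the same density. Under both hypotheses take
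$$\Theta_{ik}=b\,g_{i,i-k},\qquad0\le i-k\le L .$$
Given the factors, adding (6.2) shifts at most $n(L+1)$ of these variables, each by at most $\varrho^2/b$. The distance is $\lesssim\sqrt{nL}\,\varrho^2/b\lesssim c^2$.

*Step 5: $\nu=1,2$.* Under the null, apply Lemma 6.1 with $\Theta_{ik}=\varrho^2z_iz_kR_{i-k}$, which is bounded by $b$ for small $c$. The resulting noise has autocovariance $(\varrho^2R_1/4)I$ at lag one and zero at larger lags. Add to it the independent series
$$\omega'_i+g_i\omega'_{i-1},\tag{6.3}$$
where the $\omega'_i$ are i.i.d. $N(0,I_{p'})$ and the $g_i\in\{\pm1\}$ are i.i.d. with mean $-\varrho^2R_1/4$. The sum satisfies (C2) and (N2).

Under the alternative, use i.i.d. standard normal noise plus (6.3) with symmetric signs. This also satisfies (C2) and (N2). Given the factors and the signs, the null law and the mixture coincide. The two laws of $(g_1,\dots,g_n)$ are at distance $\lesssim\sqrt n\,\varrho^2=o(1)$, because $\gamma_2\ge1/2$. $\square$

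**Remark 6.1.** Suppose $p$ grows polynomially, and choose $u_1,\dots,u_d$ with entries $O(p^{-1/2})$. In the original coordinates, each entry of the random $f$ is a Gaussian process or has sub-Gaussian coefficients. Replacing $c$ by $c/\sqrt{\log n}$ and taking a union bound makes every entry of $A_f$ bounded in $C^s$, with probability tending to one. So the lower bounds also hold under entrywise smoothness, up to a factor $\sqrt{\log n}$.

## 7 Proof of Theorem 5.2

### 7.1 Preliminaries

Uniformly in $p$, we have $L\to\infty$ and $J\asymp n/L\to\infty$. For large $n$,
$$(npL)^{-1/2},\quad L^{-\beta}\kappa_\nu,\quad (np)^{-1},\quad(pL^2)^{-1},\quad L^{-\beta}p^{-1/2}\quad\text{are all at most }r^2.\tag{7.1}$$
The first three bounds follow from (5.1), (5.2) and $L\ge nr^{1/s}$. Since $r\le L/n$, the first gives $pL^5\ge n^3$. Hence $pL^3\ge n$, which gives the fourth. If $L^3\ge n$, the fifth quantity is at most the first. Otherwise $p\ge nL$, and it is at most the second.

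From now on, including in the Appendix, $x_i$ and $e_i$ denote $x_i/\sqrt p$ and $e_i/\sqrt p$. Thus $x_i=U_iz_i+e_i$ with $U_i=U(i/n)$, and $\|x_i\|_{12}+[e_i]_{12}\lesssim1$.

Let $\Pi$ attain the minimum in (3.1), and put $V=\Pi^\perp U$, $V_i=V(i/n)$ and $\rho=\rho(A)$. Let $I_h\subset[0,1]$ be the interval corresponding to segment $h$, with $I_J$ extended to $1$. Define
$$a_h=\rho_*+\sup_{I_h}|V|,\qquad a^2=J^{-1}\sum_ha_h^2,$$
so that $\rho_*\le a\lesssim1$.

Write $v_h=x_{\tau_h}$, and $w_i=\langle x_{i-1},v_h\rangle$ for $i\in B_h\cup B'_h$. With $E_h=L^{-1}\sum_{i\in B_h}\Pi^\perp e_ix_{i-1}^\top$, decompose $y_h=b_h+m_h+\xi_h$, where
$$b_h=\Pi y_h,\qquad m_h=\frac1L\sum_{i\in B_h}V_iz_iw_i+(\mathbb EE_h)v_h,\qquad\xi_h=(E_h-\mathbb EE_h)v_h .$$
Primes denote the same quantities for $B'_h$, and they obey the same bounds. Then $y\star y'=D+N$, where
$$D=b\star b'+m\star m',\qquad N=m\star\xi'+\xi\star m'+\xi\star\xi'.$$

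By (N1) and the Lipschitz condition, $\|\mathbb Ee_iz_{i-1}^\top\|_{op}\lesssim(n\sqrt p)^{-1}$. Also $\|\mathbb Ee_ie_{i-1}^\top\|_{op}$ is $O(1/p)$ in general and $O(1/(np))$ under (N2). Hence $\|\mathbb EE_h\|_{op}\lesssim\rho_*$. Under (N3), $\mathbb EE_h=0$.

For a unit vector $c$, Lemma A.1(ii) gives $\|(E_h-\mathbb EE_h)^\top c\|_6\lesssim(pL)^{-1/2}$. Hölder's inequality now yields
$$\|b_h\|_4\lesssim1,\qquad\|m_h\|_4\lesssim a_h,\qquad[\xi_h]_4\lesssim L^{-1/2}.\tag{7.2}$$

Split segment $h$ into the three windows $(\tau_h-L,\tau_h]$, $(\tau_h,\tau_h+2L]$ and $(\tau_h+2L,\tau_h+4L]$. Recompute the variables in each window after replacing all innovations before that window by independent copies, using fresh copies for every window. Mark the results, and everything built from them, by a tilde.

Within a window the joint law is unchanged, and different windows become independent. For the observations used in $T$, only lags of at least $L$ are replaced. With $\eta=L^{1/2-\beta}$, Lemma A.1(i) gives $\|z_i-\tilde z_i\|_{12}+[e_i-\tilde e_i]_{12}\lesssim\eta$. Consequently
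$$\|w_i-\tilde w_i\|_6+\|b_h-\tilde b_h\|_4+[\xi_h-\tilde\xi_h]_4\lesssim\eta,\qquad\|m_h-\tilde m_h\|_4\lesssim a_h\eta .\tag{7.3}$$

### 7.2 Removing the noise

We prove that
$$T=\mathsf S(D)+O_p(a\rho_*+a^2L^{-1/2}).\tag{7.4}$$

*Step 1: the coupling error.* We claim that
$$|N-\tilde N|+|\operatorname{tr}(N-\tilde N)|=O_p(a\rho_*).\tag{7.5}$$
For $\nu\le2$, (7.2) and (7.3) give $\|N-\tilde N\|_*=O_p(a\eta+L^{-1/2}\eta)$. This suffices, because $\eta^2\le L^{-\beta}=L^{-1/2}\eta\le r^2$.

Now let $\nu\ge3$. Then
$$\langle m_h,\xi'_k\rangle=L^{-1}\sum_{i\in B_h}w_iz_i^\top V_i^\top\xi'_k .$$
The matrices $V_i$ are deterministic, so coupling changes this quantity by $O(a_h\eta p^{-1/2})$ in $L^2$. By (7.1), $\eta p^{-1/2}\le r$. This settles $m\star\xi'$, and likewise $\xi\star m'$.

It remains to bound $\delta_{hk}=\langle\xi_h,\xi'_k\rangle-\langle\tilde\xi_h,\tilde\xi'_k\rangle$. Let $B^-$ be the earlier and $B^+$ the later of $B_h$ and $B'_k$. Their distance is of order $L(1+|h-k|)$. With $g_{ij}=\langle\Pi^\perp e_i,e_j\rangle$,
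$$\delta_{hk}=\frac1{L^2}\sum_{j\in B^+}\Big\{w_j\sum_{i\in B^-}(g_{ij}-\tilde g_{ij})w_i+\sum_{i\in B^-}\tilde g_{ij}(w_iw_j-\tilde w_i\tilde w_j)\Big\}.\tag{7.6}$$
The expression in braces is linear in $(e_j,\tilde e_j)$, and all its other ingredients are determined by $\mathcal F_{j-1}$ and the copies. By (N3), it is a martingale difference in $j$ for the filtration enlarged by all the copies.

Lemmas A.1(iii) and A.2 give
$$\|\tilde g_{ij}\|_6\lesssim p^{-1/2},\qquad\|g_{ij}-\tilde g_{ij}\|_6\lesssim\vartheta:=L^{-\beta}(1+|h-k|)^{-\beta}+\eta p^{-1/2}.$$
The two terms in braces therefore have $L^2$ norms $O(L\vartheta)$ and $O(L\eta p^{-1/2})$.

Under (N4) the first bound improves. Let $v$ be the vector $v_h$ or $v_k$ belonging to $B^-$, and write
$$w_i=\langle U_{i-1}z_{i-1},v\rangle+\langle e_{i-1},v\rangle.$$
Condition on the noise innovations and their copies. Lemma A.1(ii) then gives
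$$\Big\|\sum_{i\in B^-}(g_{ij}-\tilde g_{ij})U_{i-1}z_{i-1}\Big\|_6\lesssim\sqrt L\,\vartheta.$$
Since $\tilde e_{i-1}$ is independent of $v$, we also have $\|\langle e_{i-1},v\rangle\|_6\lesssim p^{-1/2}+\eta$. So the first term in braces is $O(\sqrt L\vartheta+L\vartheta p^{-1/2})$ in $L^2$.

We have $\sqrt J\kappa_3\asymp L^{-1/2}$ and $\sqrt J\kappa_4\asymp L^{-1}$. In both cases, orthogonality in (7.6) gives
$$\|\delta_{hk}\|_2\lesssim\sqrt J\,L^{-\beta}\kappa_\nu(1+|h-k|)^{-\beta}+L^{-\beta}p^{-1/2}\le r^2\{\sqrt J(1+|h-k|)^{-\beta}+1\}.$$
Thus $J^{-2}\sum_{h,k}\mathbb E\delta_{hk}^2\lesssim r^4$. The $\delta_{hh}$ are sums of martingale differences over disjoint sets, so $\|J^{-1}\sum_h\delta_{hh}\|_2\lesssim r^2$. This proves (7.5).

*Step 2: independent windows.* Put $\lambda=(a+L^{-1/2})(pL)^{-1/2}$. We claim that
$$|\tilde N|=O_p(\lambda),\qquad\operatorname{tr}\{(\tilde b\star\tilde b')^l\tilde N\}=O_p(\lambda J^{-1/2}),\quad0\le l\le d.\tag{7.7}$$
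We omit tildes in this step. Put $\mu_h=m_h+\xi_h$, so that $N=\mu\star\xi'+\xi\star m'$. We treat the first summand. The second is handled in the same way, with the two blocks exchanged.

The matrix $E'_k$ is independent of $(\mu_h,v_k)$, even when $h=k$. Hence $\langle\mu_h,\xi'_k\rangle$ is centered, with $L^2$ norm $\lesssim(a_h+L^{-1/2})(pL)^{-1/2}$. This gives the Frobenius bound. The diagonal entries are independent, which gives the case $l=0$.

For $l\ge1$, let $\mathbf B$ and $\mathbf B'$ be the $d\times J$ matrices with columns $b_h/\sqrt J$ and $b'_h/\sqrt J$, in an orthonormal basis of the range of $\Pi$. The trace equals $\operatorname{tr}\{(\mathbf B'\mathbf B^\top)^{l-1}\mathbf B'N\mathbf B^\top\}$. An entry of $\mathbf B'(\mu\star\xi')\mathbf B^\top$ has the form
$$J^{-2}\sum_{h,k}\langle\phi'_h\mu_h,\phi_k\xi'_k\rangle,$$
where $\phi'_h$ and $\phi_k$ are coordinates of $b'_h$ and $b_k$. The terms with $h=k$ contribute $O(\lambda/J)$ in $L^1$.

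The vectors $\phi_k\xi'_k$ are independent and satisfy $[\phi_k\xi'_k]_2\lesssim L^{-1/2}$. They are centered, because $E'_k$ is independent of $(\phi_k,v_k)$. Those with $k\ne h$ are independent of $\phi'_h\mu_h$. Lemma A.1(iii) gives
$$\Big\|\Big\langle\phi'_h\mu_h,\ J^{-1}\sum_{k\ne h}\phi_k\xi'_k\Big\rangle\Big\|_2\lesssim(a_h+L^{-1/2})(pLJ)^{-1/2}.$$
Averaging over $h$ proves (7.7).

*Step 3: combination.* The nuclear norms of $D$ and $N$ are $O_p(1)$, and $|D-\tilde b\star\tilde b'|=O_p(\eta+a^2)$. Lemma A.3(i), (7.5) and (7.7) give
$$T-\mathsf S(D)=O_p\{a\rho_*+\lambda J^{-1/2}+(\eta+a^2)\lambda+\lambda^2\}.$$
By (7.1),
$$\lambda J^{-1/2}\lesssim ar,\qquad\eta\lambda\lesssim r^2,\qquad a^2\lambda\lesssim a^2L^{-1/2},\qquad\lambda^2\lesssim a^2/L+r^2.$$
This proves (7.4).

### 7.3 Size

Under the null, $V=0$ and $a=\rho_*$. The matrix $b\star b'$ has rank at most $d$, so $\mathsf S(b\star b')=0$. Also $\|m\star m'\|_*=O_p(\rho_*^2)$. Lemma A.3(i) and (7.4) give $T=O_p(\rho_*^2)$, uniformly over the null and over $p$. Choose $K$ so that the size is at most $\alpha/2$.

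### 7.4 Power

Consider any sequence of models and dimensions with $n\to\infty$ and $\rho/\rho_*\to\infty$. We show that $\mathbb P(T\ge c_1\rho^2)\to1$ for a constant $c_1>0$. This proves the theorem: if no $C$ and $n_0$ worked, there would be such a sequence with type II error above $\alpha/2$.

Since $(L/n)^s\lesssim r=o(\rho)$, we can choose integers $\ell\to\infty$ with $(\ell L/n)^s=o(\rho)$. Merge the $I_h$ into groups of between $\ell$ and $2\ell$ consecutive intervals. On each group, let $\bar U$ be the value of $U$ at the right endpoint of the group. Let $\bar U_h$ be its value on $I_h$.

By Lemma A.4, the root mean square oscillation of $V$ over the groups is $o(\rho)$. In particular $a\lesssim\rho$, so (7.4) gives $T=\mathsf S(D)+o_p(\rho^2)$.

Put
$$\hat\Gamma_h=L^{-1}\sum_{i\in B_h}z_ix_{i-1}^\top,\qquad\zeta_h=\Gamma(\tau_h/n)\tilde v_h,\qquad\bar y_h=\bar U_h\zeta_h .$$
Lemma A.1(ii) and the Lipschitz conditions give $\|\hat\Gamma_hv_h-\zeta_h\|_2\lesssim L^{-1/2}+L/n$. Moreover,
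$$m_h-\Pi^\perp\bar y_h=\frac1L\sum_{i\in B_h}(V_i-\Pi^\perp\bar U_h)z_iw_i+\Pi^\perp\bar U_h(\hat\Gamma_hv_h-\zeta_h)+(\mathbb EE_h)v_h .$$
The root mean square of these vectors is therefore $o_p(\rho)$.

The same decomposition without $\Pi^\perp$, together with $\|L^{-1}\sum_{B_h}e_iw_i\|_2\lesssim L^{-1/2}+\rho_*$, shows that the root mean square of $b_h+m_h-\bar y_h$ is $o_p(1)$. Both statements also hold for the primed blocks, with the same $\bar y_h$. Lemma A.3(ii) gives
$$T=\mathsf S\Big(J^{-1}\sum_h\bar U_h\zeta_h\zeta_h^\top\bar U_h^\top\Big)+o_p(\rho^2).\tag{7.8}$$

The $\zeta_h$ are independent and have bounded fourth moments. For a unit vector $c\in\mathbb R^d$, put $t=\tau_h/n$ and $u=\Gamma(t)^\top c$. By (C3) and Cauchy–Schwarz,
$$M^{-2}\le|u|^2=p^{-1/2}\,\mathbb E[c^\top Q(t,\mathcal F_1)\,u^\top G(t,\mathcal F_0)]\le M\|c^\top\zeta_h\|_2 .$$
Hence $\mathbb E\zeta_h\zeta_h^\top\succeq M^{-6}I$.

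Call a group good if the average of its matrices $\zeta_h\zeta_h^\top$ is at least $M^{-6}I/2$. By Chebyshev's inequality, each group is good with probability $1-O(1/\ell)$. Let $X(t)$ equal $\bar U(t)$ on good groups and zero elsewhere. The matrix in (7.8) dominates $(4M^6)^{-1}\int XX^\top$, and $\mathsf S$ is monotone on positive semidefinite matrices.

We have $\mathbb E\int|X-U|^2=o(1)$ and $\mathbb E\int|\Pi^\perp(X-U)|^2=o(\rho^2)$. View $X$ and $U$ as operators from $L^2([0,1],\mathbb R^d)$ to $\mathbb R^p$. Lemma A.3(ii) gives
$$\mathsf S\Big(\int XX^\top\Big)=\mathsf S\Big(\int UU^\top\Big)+o_p(\rho^2).$$

Finally, by (3.1),
$$\mathsf S\Big(\int UU^\top\Big)\ge\lambda_d\Big(\int UU^\top\Big)^d\rho^2.$$
For unit $u$ in the span of $U(0)$, (C1) gives $|U(t)^\top u|\ge1/(2M)$ when $t\le1/(2M^2)$. Hence $\lambda_d(\int UU^\top)\ge1/(8M^4)$, and $T\ge c_1\rho^2$ with probability tending to one. $\square$

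## Appendix: Auxiliary Lemmas

**Lemma A.1.** Let $m\ge2$. All variables take values in Euclidean spaces, and the constants depend only on $m$.

(i) Let $a$ be a function of independent inputs, and suppose that resampling input $l$ changes it by at most $\delta_l$ in $L^m$. Integrating out or resampling a set $S$ of inputs changes it by $\lesssim(\sum_{l\in S}\delta_l^2)^{1/2}$.

(ii) Let $a_i$ be $\mathcal F_i$-measurable, and suppose that resampling $\epsilon_{i-k}$ changes it by at most $\delta(k)$ in $L^m$. For deterministic matrices $C_i$,
$$\Big\|\sum_iC_i(a_i-\mathbb Ea_i)\Big\|_m\lesssim\Big(\sum_i\|C_i\|_{op}^2\Big)^{1/2}\sum_{k\ge0}\delta(k).$$

(iii) If $a,b\in\mathbb R^p$ are independent, then $\|\langle a,b\rangle\|_m\le p^{-1/2}\|a\|_m[b]_m$.

*Proof.* The arguments are standard [16]. Martingale differences $d_j$ in a Hilbert space satisfy $\|\sum d_j\|_m\le C_m(\sum\|d_j\|_m^2)^{1/2}$ [2].

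For (i), condition on the inputs outside $S$ and reveal those in $S$ one at a time. The increment for input $l$ has norm at most $\delta_l$. Resampling costs at most twice as much as integrating out.

For (ii), write
$$a_i-\mathbb Ea_i=\sum_{k\ge0}\{\mathbb E(a_i\mid\mathcal F_{i-k})-\mathbb E(a_i\mid\mathcal F_{i-k-1})\}.$$
For fixed $k$, the summands are martingale differences in $i$ with norm at most $\delta(k)$.

For (iii), condition on $a$. $\square$

**Lemma A.2.** In the setting of Section 7, if $i<j$ lie in different blocks, then
$$\|g_{ij}-\tilde g_{ij}\|_6\lesssim(j-i)^{-\beta}+\eta p^{-1/2}.$$

*Proof.* Put $u=\Pi^\perp e_i$. Then
$$g_{ij}-\tilde g_{ij}=\langle u,e_j-\tilde e_j\rangle+\langle u-\tilde u,\tilde e_j\rangle.$$
The vectors in the last inner product are independent, so its norm is $O(\eta p^{-1/2})$.

For $m=1,2,4,\dots$ let $S_m=\{\epsilon_l:i-m<l\le i\}$. Write $u=\sum_mu_m$, where $u_1=\mathbb E(u\mid S_1)$ and $u_m=\mathbb E(u\mid S_m)-\mathbb E(u\mid S_{m/2})$. Lemma A.1(i) gives $\|u_m\|_{12}\lesssim m^{1/2-\beta}$.

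Let $\mathbb E_m$ integrate out $S_m$. Since $\tilde e_j$ does not depend on $S_m$,
$$e_j-\tilde e_j=\mathbb E_m(e_j-\tilde e_j)+(e_j-\mathbb E_me_j).$$
The first term is independent of $u_m$ and has $[\cdot]_{12}$ norm $O(\eta)$. The second has $L^{12}$ norm $O(\sqrt m\,(j-i)^{-\beta})$. Therefore
$$\|\langle u,e_j-\tilde e_j\rangle\|_6\lesssim\sum_mm^{1/2-\beta}\{\eta p^{-1/2}+\sqrt m\,(j-i)^{-\beta}\}.$$
Both dyadic series converge. $\square$

**Lemma A.3.** Here $C$ depends only on $d$ and $C_0$.

(i) If $\|D\|_*,\|N\|_*\le C_0$, then
$$|\mathsf S(D+N)-\mathsf S(D)|\le C\Big\{\sum_{l=0}^d|\operatorname{tr}D^lN|+|N|^2\Big\}.$$
In particular, the left side is $O(\|N\|_*)$.

(ii) Let $X,X',Y$ be operators from a Hilbert space to $\mathbb R^p$ with Hilbert–Schmidt norms at most $C_0$, and let $\Pi$ have rank $d$. Suppose that $|\Pi^\perp Y|\le C_0\rho$ and, for some $\varepsilon\le1$,
$$|X-Y|+|X'-Y|\le\varepsilon,\qquad|\Pi^\perp(X-Y)|+|\Pi^\perp(X'-Y)|\le\varepsilon\rho .$$
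Then $|\mathsf S(X^*X')-\mathsf S(YY^*)|\le C\varepsilon\rho^2$.

*Proof.* By Newton's identities, $\mathsf S$ is a fixed polynomial in the traces of the first $d+1$ powers.

For (i), expand $\operatorname{tr}(D+N)^{l+1}$. Words containing $N$ once contribute $(l+1)\operatorname{tr}D^lN$. Words containing it at least twice contribute $O(|N|^2)$.

For (ii), write $X^*X'=P+W$ with $P=X^*\Pi X'$ and $W=X^*\Pi^\perp X'$. Decompose $Y^*Y=P_0+W_0$ in the same way. Then
$$\|P-P_0\|_*\le C\varepsilon,\qquad\|W-W_0\|_*\le C\varepsilon\rho^2,\qquad\|W\|_*+\|W_0\|_*\le C\rho^2 ,$$
and all four operators have bounded nuclear norm. Since $P$ has rank at most $d$, $\mathsf S(P)=0$. So $\mathsf S(P+W)$ is a fixed linear combination of products of traces in which $W$ occurs at least once, and the same holds for $\mathsf S(P_0+W_0)$.

Replace the operators by $P_0$ and $W_0$ one occurrence at a time. Each replacement costs at most $C\varepsilon\rho^2$. Finally, $\mathsf S(Y^*Y)=\mathsf S(YY^*)$. $\square$

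**Lemma A.4.** Let $\|V\|_{C^s}\le M$ and $\int_0^1|V|^2=\rho^2$. Partition $[0,1]$ into intervals $I$ of length at most $\delta$. If $\delta^s/\rho\to0$, then
$$\sum_I|I|\sup_{t,t'\in I}|V(t)-V(t')|^2=o(\rho^2),$$
uniformly in the dimension of $V$.

*Proof.* Choose $w$ with $1/w$ an integer, $\delta/w\to0$ and $w^s/\rho\to0$. Each $I$ lies in one of the intervals $K_j=[jw,(j+2)w]\subset[0,1]$.

On $K_j$, $V$ differs by $O(w^s)$ from a Taylor polynomial $P_j$ of degree $\lceil s\rceil-1$. Equivalence of norms on scalar polynomials, summed over coordinates, gives $\sup_{K_j}|P_j'|^2\lesssim w^{-3}\int_{K_j}|P_j|^2$. The sum in the statement is therefore
$$\lesssim w^{2s}+(\delta/w)^2\sum_j\int_{K_j}|P_j|^2\lesssim w^{2s}+(\delta/w)^2(\rho^2+w^{2s})=o(\rho^2).\qquad\square$$
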